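# The Storage Noise That an Irreducible Quantum Advantage in World Models Can Survive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lumbreras, Ma, Thompson and Gu found environments that a noiseless qutrit simulates exactly, while every finite hidden Markov world model keeps a fixed average error in its reward estimates along a reachable trajectory. We determine which storage noise such an irreducible advantage can tolerate. Our memory is a finite quantum system that passes through a fixed noise channel at every step, together with a noiseless finite classical register. All other operations are ideal. An irreducible advantage is possible if and only if the channel has a *coherent zero*: a forbidden transition next to which some coherence survives. Without one, every such model has an exact finite classical counterpart. With one, we construct a world, depending on the channel, that the noisy memory simulates exactly. Along one reachable trajectory of this world, no finite classical model has a smaller asymptotic mean value error than the best memoryless model. For a qubit, the condition says that the channel has a pure output and is not entanglement breaking. The irreducible advantage thus survives all amplitude damping and dephasing short of complete, but no amount of depolarizing noise.

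---

An agent that plans inside a simulator relies on the simulator to remember whatever the real environment remembers. When such a *world model* [2] forgets, it assigns the wrong expected rewards to actions, and the agent carries those mistakes into deployment. The usual remedy is a larger memory.

Lumbreras, Ma, Thompson and Gu [1] showed that this remedy can fail. In their clock world, all finite classical models have a mean value error above one common constant, whereas a qutrit makes no error. The qutrit succeeds by storing an irrational phase for an unlimited time, and the authors leave the effect of noise open.

There is reason to expect noise to end the separation. A decohering memory loses its phase exponentially fast, and a large classical memory can follow a phase for any fixed time. The closest earlier bound is consistent with this expectation. For certain qubit processes with depolarizing noise of strength $\epsilon$, exact classical simulation needs $\Omega(\epsilon^{-1/2})$ states [3], a finite number.

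*Can a memory that decoheres at every step still outperform every finite classical memory?* We show that it can and, allowing a noiseless classical register, we identify all noise channels for which it does. The answer depends on the form of the noise and has no threshold in its strength. A qubit that decays with probability $0.999$ per step retains an irreducible advantage. A qubit that is depolarized with probability $0.001$ per step does not.

## I. Framework

**True worlds and classical models.** We use the setting of Ref. [1]. A true world has finite sets of actions $a$ and outcomes $y$, each outcome consisting of an observation and a reward. It is specified by probabilities $\Pr_\star(y\mid h,a)$, where $h$ is the history of actions and outcomes. An infinite trajectory is *reachable* if each of its outcomes has positive conditional probability. We write $h_t$ for its first $t$ steps.

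A finite classical world model $\mathsf C$ consists of an initial distribution $z^{\rm in}$ on $N$ states and nonnegative matrices $D^{(a)}_y$, with $\sum_yD_y^{(a)}$ column-stochastic. Let $D_h$ be the product of these matrices along $h$, with later steps on the left. As in Ref. [1], the memory state $z_{\mathsf C}(h)$ is the normalization of $D_hz^{\rm in}$, or a fixed reference distribution if this vector vanishes. A model is *exact* if it reproduces $\Pr_\star$ after every reachable history.

**Benchmarks.** Fix a discount factor $\gamma\in[0,1)$. For $X\in\{\star,\mathsf C\}$, let $Q_X(h,a)$ be the optimal expected discounted return after history $h$ and first action $a$. The model computes it from $z_{\mathsf C}(h)$. The value is $V_X=\max_aQ_X$, and the decision margin $g_X$ is the gap between the two largest action-values. If $\hat a$ maximizes $Q_{\mathsf C}(h,\cdot)$, put

$$
e_V=|V_\star-V_{\mathsf C}|,\qquad e_Q=\max_a|Q_\star-Q_{\mathsf C}|,\qquad \ell=V_\star(h)-Q_\star(h,\hat a).
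$$

A bar denotes the lower time average $\liminf_T\frac1T\sum_{t\le T}$ along a trajectory.

**Definition 1** (Deviancy and treachery [1])**.** A model is *$\Delta$-deviant* if $\bar e_V\ge\Delta$ and $\bar e_Q\ge\Delta$ along some reachable trajectory. A true world is *classically $\Delta$-treacherous* if it has a reachable trajectory along which every finite classical model fails in one of two ways:

(a) for every $\delta>0$, infinitely many $t$ have $g_\star(h_t)\ge\Delta$ and $g_{\mathsf C}(h_t)<\delta$;

(b) $\bar\ell\ge\Delta$, and $\hat a$ is suboptimal with lower frequency at least $1/2$.

**Noisy quantum models.** Let $\mathcal N$ be a quantum channel on $\mathbb C^d$. The classical competitors have noiseless memory, so we allow the quantum model some noiseless classical memory too.

**Definition 2** (Noisy world model)**.** An *$\mathcal N$-noisy world model* has a memory made of a classical register with $r<\infty$ states and one $d$-level quantum system. At each step, $\mathcal N$ acts on the quantum system. A quantum instrument, determined by the action, then acts on the whole memory, leaves the register classical, and produces the outcome.

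We say that $\mathcal N$ *supports an irreducible advantage* if, for some $\gamma$ and some $\Delta>0$, there is a true world that has an exact $\mathcal N$-noisy model and for which every finite classical model is $\Delta$-deviant.

**Definition 3** (Coherent zero)**.** The channel $\mathcal N$ has a *coherent zero* if there are vectors $\psi,\psi',\phi,\phi'$ with

$$
\langle\phi|\mathcal N(|\psi\rangle\langle\psi|)|\phi\rangle=0,
\qquad
\langle\phi|\mathcal N(|\psi'\rangle\langle\psi|)|\phi'\rangle\ne0. \tag{1}
$$

The first condition forbids the transition $\psi\to\phi$. The second says that the transitions $\psi\to\phi'$ and $\psi'\to\phi$ interfere. This is a channel version of the support–kernel condition that Zhang and Chen use to certify steering [4].

## II. Results

**Noise that makes the advantage reducible.** Our first result limits how far the separation of Ref. [1] can be extended.

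**Result 1.** *If $\mathcal N$ has no coherent zero, there is an integer $N_0$, depending only on $\mathcal N$, such that every $\mathcal N$-noisy world model with an $r$-state register is reproduced exactly by a classical model with $rN_0$ states.*

**Noise that leaves it irreducible.** Our main result is that every other channel supports the separation, for both values and decisions.

**Result 2.** *If $\mathcal N$ has a coherent zero, there is a true world with three actions and rewards in $\{-2,-1,0,1\}$ that has an exact $\mathcal N$-noisy model with a five-state register. For every $\gamma\in[0,1)$, every finite classical model of this world is $\frac12$-deviant, and the world is classically $\frac12$-treacherous. One trajectory witnesses all of these statements.*

The gap does not shrink as the noise grows. It is also the largest possible for this world, since a one-state classical model has value error at most $1/2$ at every reachable history. We derive Result 2 from a stronger fact: along the trajectory, every continuous function of a finite classical memory is asymptotically uncorrelated with the optimal action.

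**The classification.** Together, the two results cover all channels.

**Result 3.** *A channel supports an irreducible advantage if and only if it has a coherent zero. A qubit channel does so if and only if it has a pure output and is not entanglement breaking. In any dimension, a channel does not do so if all its outputs have full rank, or if its Choi matrix has positive partial transpose.*

Incomplete amplitude damping, incomplete dephasing and their compositions satisfy Eq. (1) with $\psi=\phi'=|0\rangle$ and $\psi'=\phi=|1\rangle$. This includes damping probabilities in $[1/2,1)$, where the quantum capacity is zero [5]. Depolarizing noise and relaxation at positive temperature have only full-rank outputs, however weak they are.

Appendix A proves Result 1 and the criteria in Result 3. Appendices B–D prove Result 2.

## III. Discussion

Noiseless quantum memories were known to generate processes with no exact finite classical model [3, 6], and Ref. [1] strengthened this to a dimension-independent error. Result 2 shows that such an error needs neither a persistent phase nor quantum error correction. Interference in our model decays exponentially, and the classical register accumulates its small effects.

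On the simulation side, depolarized qubits were known to be simulable with finite classical communication [7], and channels whose image is a polytope were characterized in Ref. [8]. Result 1 needs the image only to lie inside a polytope of states. The step from there to a hidden Markov model is the invariant-cone construction of Heller [9]. Our qubit criterion parallels the theorem that one pure steered state makes an entangled two-qubit state steerable [4, 10]. That positive partial transposition excludes Eq. (1) is essentially known [4, 11].

Our lower bound also draws on earlier ideas. Amplifying a small likelihood ratio by repetition goes back to Freivalds [12] and is standard for automata with postselection [13]. The positivity of dominant growth rates in nonnegative automata is classical [14] and drives the argument of Ref. [1]. The game in Appendix C is a variant of online interval discrepancy [15].

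The assumptions matter. The world in Result 2 is designed for the given channel, and the instruments are ideal. As in Ref. [1], the trajectory is reachable, and we do not claim that it is typical. If the register and the quantum system together suffer noise with full-rank outputs, Result 1 applies to their joint state. Finally, $N_0$ may be large, so Result 1 leaves room for large finite savings in memory.

## IV. Methods

### A. The evidence world

After each reset, the world draws a hidden fair sign. Probe pays the current sign and resets. Maintain pays zero and resets. Wait costs two and, unless it triggers a reset, emits a letter that carries evidence about the sign. The optimal action is Probe when the positive sign is more likely, and Maintain when the negative sign is.

If the sign is negative, all letters are equally likely. If it is positive, the quantum system runs an interference experiment between two hidden times. The letters form episodes, and each episode multiplies the odds of the positive sign by a factor $F$. An experiment lasting $n$ steps contributes an interference term whose relative size is exponentially small in $n$.

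### B. Why finite classical memory fails

Repeat a sequence $w$ of episodes many times, and then repeat an episode that halves the odds. The optimal action switches when the two amounts of evidence balance. A classical memory can change abruptly only when two of its exponential growth rates balance. To switch at the right place, it needs two rates whose ratio is *exactly* $F(w)^\theta$, with $\theta$ in a finite set fixed by the model.

We show that this forces an identity $f=gF^k$, where $f$ and $g$ are built from nonnegative matrices. It is not enough that $F$ itself has no such form, because a multiplier can remove negative terms, as in Pólya's theorem [16]. For example, $(1+y)(1-y+y^2)=1+y^3$.

The hidden start and end times rule out every multiplier. Each possible time interval contributes a term with an irrational phase, and $g$ must compensate for all of them. Phases cancel only in pairs, which imposes a parity constraint. Applying it to nested intervals forces the growth rates of $g$ to spread without bound. This is impossible for a fixed finite model.

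## Appendix

**Roadmap.**

- **Classical simulation.** Appendix A encloses the outputs of a channel without coherent zeros in a polytope of states.
- **The true world.** Appendix B constructs the world, its noisy model and its values.
- **The obstruction.** Appendix C shows that classical growth rates cannot match all its likelihood ratios.
- **Values and decisions.** Appendix D builds one trajectory for all classical models and proves Result 2.

**Notation.** For a nonzero nonnegative vector $y$, write $[y]=y/\|y\|_1$, and put $[0]=0$. Inequalities, products, moduli and logarithms of vectors are taken coordinatewise. An *interval* is a set of consecutive integers. We use Perron's theorem [17] in the following form. An entrywise positive matrix $B$ has a unique eigenvalue $\rho>0$ of largest modulus, its *Perron root*, and $B^n/\rho^n\to\mathbf r\mathbf l^{\mathsf T}$ for positive vectors $\mathbf r,\mathbf l$.

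## Appendix A: Channels without a coherent zero

Let $K_j$ be Kraus operators of $\mathcal N$. The first condition in Eq. (1) means that $\langle\phi|K_j|\psi\rangle=0$ for all $j$.

**Lemma 4.** *If $\mathcal N$ has no coherent zero, there are density operators $\sigma_1,\dots,\sigma_{N_0}$ whose nonnegative span contains $\mathcal N(\rho)$ for all $\rho\succeq0$.*

*Proof.* We show that for each subspace $S\subseteq\mathbb C^d$, some finitely generated cone of positive operators contains $\mathcal N(|v\rangle\langle v|)$ for all $v\in S$. We use induction on $\dim S$, the case $S=0$ being trivial.

Fix a unit vector $\psi\in S$, and let $E$ be the support of $\sigma=\mathcal N(|\psi\rangle\langle\psi|)$. For $\eta\in S\cap\psi^\perp$, put $Y=\mathcal N(|\eta\rangle\langle\psi|)$. If $\phi\perp E$, then $Y|\phi\rangle=0$ because $\langle\psi|K_j^\dagger|\phi\rangle=0$. Also $\langle\phi|Y=0$, because there is no coherent zero. Hence $Y$ is an operator on $E$, and

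$$
\mathcal N(|\psi+\eta\rangle\langle\psi+\eta|)=(\sigma+Y+Y^\dagger)+\mathcal N(|\eta\rangle\langle\eta|).
$$

Since $\sigma$ is positive definite on $E$, it has a neighborhood among the Hermitian operators on $E$ that is a polytope of positive operators. The bracket lies in this polytope for all small $\eta$. The last term lies in the cone already found for $S\cap\psi^\perp$.

One finitely generated cone therefore serves a neighborhood of $\psi$ in the projective space of $S$. By compactness, finitely many such neighborhoods cover that space, and we take the sum of their cones. The case $S=\mathbb C^d$ proves the lemma. ∎

*Proof of Result 1.* Let $\widehat{\mathcal N}=\mathrm{id}\otimes\mathcal N$ act on the whole memory, and let $\hat\sigma_i$ list the $rN_0$ states $|s\rangle\langle s|\otimes\sigma_j$. Let $\mathcal E^{(a)}_y$ be the instrument operations and $\rho^{\rm in}$ the initial state. By Lemma 4, we can choose nonnegative coefficients with

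$$
\widehat{\mathcal N}(\rho^{\rm in})=\sum_iz_i^{\rm in}\hat\sigma_i,\qquad
\widehat{\mathcal N}\big(\mathcal E_y^{(a)}(\hat\sigma_i)\big)=\sum_j(D_y^{(a)})_{ji}\hat\sigma_j .
$$

Taking traces shows that they define a classical world model. By induction on $h$, the operator $\sum_i(D_hz^{\rm in})_i\hat\sigma_i$ is the image under $\widehat{\mathcal N}$ of the unnormalized quantum memory after $h$. The two models thus give every history the same probability. They therefore have the same conditional laws and values after every reachable history. ∎

**Lemma 5.** *A channel has no coherent zero if its outputs all have full rank, or if its Choi matrix has positive partial transpose. A qubit channel has a coherent zero if and only if it has a pure output and is not entanglement breaking.*

*Proof.* Eq. (1) requires $\psi,\phi\neq0$, and hence a singular output. In the second case, $X\mapsto\mathcal N(X)^{\mathsf T}$ has Kraus operators $L_j$. The first condition in Eq. (1) gives $\langle\bar\phi|L_j|\psi\rangle=0$. The second expression then equals $\sum_j\langle\bar\phi'|L_j|\psi'\rangle\langle\psi|L_j^\dagger|\bar\phi\rangle=0$.

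Entanglement-breaking channels fall under the second case, so the qubit conditions are necessary. Conversely, given a pure output, choose input and output bases with $\mathcal N(|0\rangle\langle0|)=|0\rangle\langle0|$. Each $K_j|0\rangle$ is proportional to $|0\rangle$, and trace preservation then gives $\mathcal N(|1\rangle\langle0|)=c|1\rangle\langle0|$. If $c\ne0$, Eq. (1) holds. If $c=0$, the channel measures in the input basis and prepares a state, so it is entanglement breaking. ∎

## Appendix B: The true world and its noisy model

From now on, $\mathcal N$ satisfies Eq. (1).

### 1. A normal form for the noise

The register has states $\mathrm{off},\mathrm{pre},+,-,\mathrm{post}$. We describe the memory by *logical states* $x=(x_{\rm off},x_{\rm pre},\varrho,x_{\rm post})$, made of three nonnegative numbers and a $2\times2$ matrix $\varrho\succeq0$.

**Lemma 6.** *There are completely positive maps $\mathsf{Enc}$, from logical states to the memory, and $\mathsf{Dec}$, in the other direction, such that $\mathcal L=\mathsf{Dec}\circ\widehat{\mathcal N}\circ\mathsf{Enc}$ fixes the three scalars and acts on $\varrho$ by*

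$$
(\varrho_{00},\varrho_{10},\varrho_{11})\mapsto(\varrho_{00}+p\varrho_{11},\;q\varrho_{10},\;\varrho_{11}),
\qquad p\ge0,\quad 0<q\le\tfrac12 .
$$

*The map $\mathsf{Enc}$ stores each scalar as the weight of the corresponding register state.*

*Proof.* Let $X_{\rm in}=|\psi\rangle\langle0|+|\psi'\rangle\langle1|$ and $X_{\rm out}=|0\rangle\langle\phi'|+|1\rangle\langle\phi|$. Eq. (1) gives

$$
X_{\rm out}K_jX_{\rm in}=\begin{pmatrix}a_j&b_j\\0&c_j\end{pmatrix},\qquad \sum_jc_j\bar a_j\ne0 .
$$

Multiply $\phi$ and $\phi'$ by scalars so that $\sum|a_j|^2=\sum|c_j|^2=1$ and $\sum c_j\bar a_j>0$.

The encoder pairs each scalar with a fixed quantum state, and the decoder recovers it by a trace. With $Z=\mathrm{diag}(1,-1)$, the encoder places $\frac12X_{\rm in}\varrho X_{\rm in}^\dagger$ at $+$ and $\frac12X_{\rm in}Z\varrho ZX_{\rm in}^\dagger$ at $-$. The decoder conjugates these two components by $X_{\rm out}$ and $ZX_{\rm out}$, respectively, and adds them.

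This cancels the cross terms between $b_j$ and the diagonal entries. We obtain the stated map with $p=\sum|b_j|^2$ and $q=\sum c_j\bar a_j$. If $q>1/2$, append dephasing to the decoder. ∎

### 2. Instruments for Wait, Maintain and Probe

Fix $\alpha$ with $\alpha/\pi$ irrational, and put

$$
R=q^{-2},\qquad\zeta=Re^{i\alpha},\qquad G=\begin{pmatrix}1&0\\0&\zeta\end{pmatrix},\qquad\Omega=\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$

To the letters Up, Down, Switch and End, assign the completely positive maps

$$
\begin{aligned}
T_{\mathtt U}x&=(x_{\rm off},\,x_{\rm pre},\,G\varrho G^\dagger,\,x_{\rm post}),\\
T_{\mathtt D}x&=(x_{\rm off},\,x_{\rm pre},\,G^{-1}\varrho (G^{-1})^\dagger,\,x_{\rm post}),\\
T_{\mathtt S}x&=(x_{\rm off},\,x_{\rm pre},\,\varrho+x_{\rm pre}\Omega,\,x_{\rm post}+\operatorname{Tr}\Omega\varrho),\\
T_{\mathtt E}x&=(x_{\rm off},\,\tfrac12x_{\rm pre}+x_{\rm post},\,0,\,0).
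\end{aligned}
$$

The initial state is $\rho^{\rm in}=\mathsf{Enc}(\frac12,\frac12,0,0)$, and to *reset* means to prepare it again. The actions are as follows.

- **Wait** pays $-2$. It emits the letter $o$ through the operation $\varepsilon\,\mathsf{Enc}\circ T_o\circ\mathsf{Dec}$. Here $\varepsilon>0$ is small enough that the sum of the four operations does not increase the trace. With the remaining probability, Wait emits Break and resets.
- **Maintain** pays $0$, emits Break and resets.
- **Probe** pays $-1$ if the register is $\mathrm{off}$ and $+1$ otherwise. It emits Break and resets.

These are valid instruments. We define the true world to be the action–outcome law of this $\mathcal N$-noisy model, which is then exact. All four maps $T_o$ preserve $x_{\rm off}$, so every word in the four letters has positive probability after a reset.

### 3. Likelihood ratios and values

An *episode* is a word in $\mathtt U,\mathtt D,\mathtt S$ followed by $\mathtt E$. A *record* is a concatenation of episodes. Up to the factor $\varepsilon$, each letter acts by $T_o\mathcal L$. A record $w$ therefore maps $(x_{\rm off},x_{\rm pre},0,0)$ to $(x_{\rm off},F(w)x_{\rm pre},0,0)$, where $F(ww')=F(w)F(w')$. For one episode, composing the maps gives

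$$
F=\frac12+\sum_{i<j}\Big(1+p\sum_{t=i}^{j-1}R^{2\nu_{it}}+R^{2\nu_{ij}}+2q^{\,j-i}\operatorname{Re}\zeta^{\nu_{ij}}\Big). \tag{2}
$$

Here $i,j$ range over the positions of $\mathtt S$, and $\nu_{it}$ is the number of letters $\mathtt U$ minus the number of letters $\mathtt D$ in positions $i+1,\dots,t$.

In particular, $F(\mathtt E)=1/2$. Each bracket is at least $1+y^2-y\ge3/4$, where $y=R^{\nu_{ij}}$. Thus $F>1$ for an episode containing at least two letters $\mathtt S$.

Let $\mu(h)\in[-1,1]$ be the expected reward of Probe. After a reset, a record $w$, and any number of further letters $\mathtt U$,

$$
\mu=\frac{F(w)-1}{F(w)+1}. \tag{3}
$$

**Lemma 7.** *For every $\gamma\in[0,1)$ and every reachable $h$,*

$$
Q_\star(h,\mathrm{Probe})=\mu(h),\qquad Q_\star(h,\mathrm{Maintain})=0,\qquad Q_\star(h,\mathrm{Wait})<-1 .
$$

*Consequently, $V_\star=\max\{\mu,0\}$ and $g_\star=|\mu|$.*

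*Proof.* The function $\max\{\mu,0\}$ is at most $1$ and vanishes after a reset. With it as the continuation value, the three actions are worth $\mu$, $0$, and at most $-2+\gamma$. It is therefore the unique bounded solution of the Bellman equation. ∎

## Appendix C: Classical growth rates cannot match the evidence

### 1. Exponential polynomials

An *exponential polynomial* in $\mathbf n\in\mathbb N^m$ is a finite sum $H=\sum_zc_z(\mathbf n)z^{\mathbf n}$. Its *bases* $z\in(\mathbb C\setminus0)^m$ are distinct, its coefficients $c_z$ are nonzero polynomials, and $z^{\mathbf n}=\prod_iz_i^{n_i}$. Its values for all large $n_1,\dots,n_m$ determine this representation.

Say that $z'$ *dominates* $z$ if $|z'|\ge|z|$. An element $z$ of a finite set is *maximal* if every $z'$ in the set that dominates it has $|z'|=|z|$. Write $\operatorname{Max}H$ for the set of maximal bases. Call $H\ne0$ *top-positive* if, for each $z\in\operatorname{Max}H$, the polynomial $c_z$ is real and has a positive leading coefficient in lexicographic order. The bases themselves may be complex.

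**Lemma 8.** *If $H$ and $H'$ are top-positive, so are $H+H'$ and $HH'$. Their maximal bases are the maximal elements of $\operatorname{Max}H\cup\operatorname{Max}H'$ and of $\operatorname{Max}H\cdot\operatorname{Max}H'$, respectively.*

*Proof.* Expand the sum or product without collecting terms. A base that is maximal in this expansion receives contributions only from maximal bases of $H$ and $H'$. Each contribution has a positive leading coefficient, so they cannot cancel. Every other base of the expansion is dominated by one of these. ∎

Call a nonnegative square matrix $B$ *stable* if $B$ and $B^2$ have the same zero pattern. Zero patterns form a finite semigroup. Hence, for each $N$, there is an integer $L_N$ such that $D^L$ is stable whenever $D$ is nonnegative of size at most $N$ and $L_N$ divides $L$.

The graph of a stable matrix is transitive. When the matrix is put in block triangular form by strongly connected components, each diagonal block is therefore entrywise positive or a $1\times1$ zero. Let $\mathcal R(B)$ be the set of Perron roots of the positive blocks.

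**Lemma 9.** *Let $B$ be stable of size $N$. Each entry of $B^n$ is either zero for all $n\ge1$ or positive for all $n\ge1$. In the second case, it is a top-positive exponential polynomial for $n\ge N$, with a single maximal base $\rho\in\mathcal R(B)$. In particular, it is asymptotic to $cn^e\rho^n$ for some $c>0$ and some integer $e\ge0$.*

*Proof.* All powers have the same zero pattern. For a positive entry, restrict $B$ to the components that lie on walks contributing to that entry. The restriction is not nilpotent. Let $\rho$ be its largest Perron root, which is its only eigenvalue of largest modulus. By the Jordan form, for $n\ge N$ the entry is $P(n)\rho^n$ plus terms with bases of smaller modulus, where $P$ is a real polynomial. Walks that spend all but boundedly many steps in a block with root $\rho$ contribute at least a positive constant times $\rho^n$. So $P$ has a positive leading coefficient. ∎

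### 2. A parity obstruction on intervals

Consider arrays $x=(x_t)_{t=1}^J$ with entries $x_t=(x_t^+,x_t^-)\in\mathbb R^2$. We call the indices $t$ *sites*.

**Lemma 10.** *For all positive integers $C,b$, there is $J$ such that no nonempty set $\mathcal X\subseteq([-C,C]^2)^J$ has the following property.*

*For every $x\in\mathcal X$ and every nonempty interval $I$ of sites, there are $x'\in\mathcal X$ and at most $b$ sites, called cuts, such that each interval $I'$ containing no cut has an even integer $s$ with*

$$
x'_t\ \ge\ x_t+\mathbf 1\{t\in I\}\big(\tfrac12,-\tfrac32\big)-(s,-s)\qquad\text{for all }t\in I'. \tag{4}
$$

*Proof.* Suppose $\mathcal X$ has the property. Define the *width* of an interval in $x$ as $\max x_t^++\max x_t^-$, with both maxima taken over that interval. Widths lie in $[-2C,2C]$. Put $\Phi(m)=2m(bm+1)(16C+1)$.

We claim that if some $x\in\mathcal X$ has $\Phi(m)$ disjoint intervals of width at least $\omega\ge-2C$, then some element of $\mathcal X$ has $m$ disjoint intervals of width at least $\omega+\frac14$.

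On each given interval, $\max x_t^+$ lies in one of at most $16C+1$ bins of length $1/4$. We can therefore select $2m(bm+1)$ of the intervals, which we call blocks, and a number $\beta$, such that on every block

$$
\max x_t^+\ge\beta,\qquad\max x_t^-\ge\omega-\beta-\tfrac14 .
$$

Divide the blocks, from left to right, into $m$ groups of $2(bm+1)$. Let $I_j$ be the smallest interval containing the first half of group $j$. Apply the property successively with $I_1,\dots,I_m$.

At most $bm$ cuts are used in total. Each group $j$ therefore has an uncut block inside $I_j$ and an uncut block outside all of $I_1,\dots,I_m$. Note that $(\frac12,-\frac32)=(1,-1)-(\frac12,\frac12)$. Summing Eq. (4), the total changes on these two blocks are at least

$$
\big(s_1-\tfrac12,\,-s_1-\tfrac12\big)\quad\text{and}\quad(s_0,-s_0),
$$

respectively, where $s_1$ is odd and $s_0$ is even. Take the maximum of $x^+$ from the block with the larger of $s_0,s_1$, and the maximum of $x^-$ from the other block. The smallest interval containing the group now has width at least

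$$
\omega-\tfrac14+|s_1-s_0|-\tfrac12\ \ge\ \omega+\tfrac14 .
$$

This proves the claim.

Let $J$ be the result of applying $\Phi$ to $1$ a total of $16C+1$ times. Start with the $J$ single sites and $\omega=-2C$. After $16C+1$ applications of the claim, some width exceeds $2C$, a contradiction. ∎

### 3. The unmatched record

For a letter $o$, let $D_o$ be the matrix of a classical model for the action Wait and the outcome $(o,-2)$.

**Theorem 11.** *Let $D_{\mathtt U},D_{\mathtt D},D_{\mathtt S},D_{\mathtt E}$ be nonnegative $N\times N$ matrices, and let $\Theta$ be a finite set of positive numbers. There is a record $w$ such that $F(w)>1$, the matrix $D_w$ is stable, and*

$$
\rho/\rho'\ne F(w)^\theta\qquad\text{for all }\rho,\rho'\in\mathcal R(D_w),\ \theta\in\Theta .
$$

*Proof.* We may assume that $\Theta$ is nonempty. Suppose there is no such record.

Let $\Gamma$ be the multiplicative group generated by $q,\zeta,\bar\zeta$ and the nonzero eigenvalues of $D_{\mathtt U}$ and $D_{\mathtt D}$. Choose $L$ divisible by $L_N$ and by the order of the torsion subgroup of $\Gamma$. The $L$th powers in $\Gamma$ then form a free abelian group. In this proof, $\operatorname{Log}$ is the logarithm to base $R^L$. Choose positive integers

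$$
k_0\ge6\max\Theta,\qquad C\ge6\,|\operatorname{Log}\rho|\quad\text{for all }\rho\in\mathcal R(D_{\mathtt U}^L)\cup\mathcal R(D_{\mathtt D}^L),
$$

and take $J$ from Lemma 10 with $b=2k_0$. For $\mathbf n=(n_t^+,n_t^-)_{t=1}^J$ and $n$, all positive integers, define

$$
\xi(\mathbf n)=\mathtt S\,\mathtt U^{Ln_1^+}\mathtt D^{Ln_1^-}\,\mathtt S\cdots\mathtt S\,\mathtt U^{Ln_J^+}\mathtt D^{Ln_J^-}\,\mathtt S\,\mathtt E,
\qquad u(\mathbf n,n)=\xi(\mathbf n)\,\mathtt S^{Ln}\mathtt E .
$$

All matrices $D_u$ in this family have the same zero pattern, and $F(u)>1$.

*Step 1: replacing Perron roots by linear functions.* Fix $u_0$ in the family, and put $B=D_{u_0}^L$ and $H_u=D_{u_0}^{L-1}D_u$. The record $w_m=u\,u_0^{L-1+Lm}$ has $D_{w_m}=B^mH_u$. The matrices $B$, $H_u$ and $D_{w_m}$ share one stable zero pattern, so they have the same block triangular form.

For a positive block $c$, we have $(D_{w_m})_{cc}=B_{cc}^m(H_u)_{cc}$ and $B_{cc}^m/\rho_c^m\to\mathbf r_c\mathbf l_c^{\mathsf T}$. By continuity of the spectral radius, the Perron root of $(D_{w_m})_{cc}$ is

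$$
\rho_c^m\big(f_c(u)+o(1)\big),\qquad f_c(u):=\mathbf l_c^{\mathsf T}(H_u)_{cc}\mathbf r_c>0 .
$$

By assumption, the conclusion fails for each $w_m$. For a given $u$, some triple $(c,c',\theta)$ witnesses this for infinitely many $m$. Taking logarithms and comparing first the terms linear in $m$, and then the constant terms, gives

$$
f_c(u)=f_{c'}(u)\big(\kappa F(u)\big)^\theta,\qquad\kappa=F(u_0)^{L-1}. \tag{5}
$$

Thus every $u$ in the family satisfies Eq. (5) for one of finitely many triples. Each $f_c(u)$ is a fixed nonnegative linear combination of the entries of $D_u$.

*Step 2: obtaining one identity.* Fix $\mathbf n$ and let $n$ grow. By Eq. (2),

$$
F(\mathtt S^{Ln}\mathtt E)=\tfrac12+\sum_{s=1}^{Ln-1}(Ln-s)(2+ps+2q^s).
$$

This is an exponential polynomial in $n$. It is asymptotic to a positive multiple of $n^3$ if $p>0$, and of $n^2$ if $p=0$. By Lemma 9, $f_c/f_{c'}$ is asymptotic to a constant times an exponential times an integer power of $n$. A triple that satisfies Eq. (5) for infinitely many $n$ therefore has $6\theta\in\mathbb N$. Hence

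$$
\prod_{(c,c',\theta):\ 6\theta\in\mathbb N}\Big(f_c(u)^6-f_{c'}(u)^6\big(\kappa F(u)\big)^{6\theta}\Big)
$$

vanishes for all large $n$. It is an exponential polynomial for $n\ge N$, so it also vanishes at $n=N$.

Now fix $n=N$ and let $\mathbf n$ vary, with all coordinates at least $N$. Each factor is an exponential polynomial in $\mathbf n$, and the coordinates of its bases are $L$th powers in $\Gamma$. Such exponential polynomials form a Laurent polynomial ring over $\mathbb C[\mathbf n]$, which is an integral domain. One factor therefore vanishes identically. Writing $F$ for $F(\xi(\mathbf n))$, we obtain

$$
f=gF^k,\qquad1\le k\le k_0, \tag{6}
$$

where $f=f_c^6$ and $g$ is a positive multiple of $f_{c'}^6$.

Each $f_c$ is a nonnegative combination of products that contain one entry of $(D_{\mathtt U}^L)^{n_t^+}$ and one entry of $(D_{\mathtt D}^L)^{n_t^-}$ for each $t$. By Lemmas 8 and 9, $f$ and $g$ are top-positive, and their maximal bases have positive real coordinates. Moreover, the nonempty set

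$$
\mathcal X=\operatorname{Log}(\operatorname{Max}g)
$$

lies in $([-C,C]^2)^J$.

*Step 3: the bases of $F$.* A pair $i<j$ in Eq. (2) corresponds to a nonempty interval $I$ of sites. Its interference term is $q^{|I|}(z_I^{\mathbf n}+\bar z_I^{\,\mathbf n})$, where $z_I$ equals $((q\zeta)^L,(q/\zeta)^L)$ on $I$ and $(1,1)$ elsewhere. Since $q=R^{-1/2}$,

$$
\operatorname{Log}|z_I|_t=\mathbf 1\{t\in I\}\big(\tfrac12,-\tfrac32\big).
$$

Split the sum multiplying $p$ into the positions of $\mathtt S$, the runs of $\mathtt U$ and the runs of $\mathtt D$, and sum the geometric series. Every nonzero term other than the interference terms is then a positive multiple of $\prod_{t\in I_0}R^{2L(n_t^+-n_t^-)}$, for a possibly empty interval $I_0$, times one of

$$
1,\qquad R^{2Ln_s^+}-1,\qquad R^{2Ln_s^+}\big(1-R^{-2Ln_s^-}\big).
$$

Here $s$ is a single site, which directly follows $I_0$ when $I_0$ is nonempty.

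All these terms are top-positive. By Lemma 8, so is $F$, and the all-ones base and every $z_I$ are dominated by elements of $\operatorname{Max}F$. Each element of $\operatorname{Max}F$ also has at most two cuts such that, on every interval avoiding them, it is constant and equal to one of

$$
(1,1),\quad(R^{2L},R^{-2L}),\quad\big((q\zeta)^L,(q/\zeta)^L\big),\quad\big((q\bar\zeta)^L,(q/\bar\zeta)^L\big). \tag{7}
$$

For the cuts, take the first site of its interval and the site following that interval.

*Step 4: parity.* Take $z\in\operatorname{Max}g$ and a nonempty interval $I$. By Lemma 8 and Step 3, the product of $z$, $z_I$ and $k-1$ all-ones bases is dominated by a maximal base of $gF^k$. That base has the form

$$
z'z_1\cdots z_k,\qquad z'\in\operatorname{Max}g,\quad z_1,\dots,z_k\in\operatorname{Max}F .
$$

By Eq. (6), it belongs to $\operatorname{Max}f$ and so is positive real. Since $z'$ is positive real, so is $z_1\cdots z_k$.

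Consider an interval avoiding the at most $2k$ cuts of $z_1,\dots,z_k$. On it, let $k_1,k_+,k_-$ count the factors of the last three types in Eq. (7). Positivity requires $e^{iL\alpha(k_+-k_-)}=1$, so $k_+=k_-$. Throughout the interval,

$$
\operatorname{Log}(z_1\cdots z_k)_t=k_1(2,-2)+k_+(1,-3)\le(s,-s),\qquad s=2(k_1+k_+).
$$

The domination $z'z_1\cdots z_k\ge z|z_I|$ now gives Eq. (4) for $x=\operatorname{Log}z$ and $x'=\operatorname{Log}z'$. Thus $\mathcal X$ has the property excluded by Lemma 10. ∎

## Appendix D: Value errors and model-selected actions

### 1. Histories that one model cannot separate

**Lemma 12.** *Fix a finite classical model, a positive integer $K$ such that $B=D_{\mathtt E}^K$ is stable, and $\delta>0$. There are a record $w$ with $\lambda:=K^{-1}\log_2F(w)>0$ and an integer $A\ge2/\lambda$ with the following property.*

*For all nonnegative $N\times N$ matrices $X,Y$, all vectors $z\ge0$ and all $s\in[0,1)$, all but at most $\delta A$ of the integers $a\in[A,2A)$ satisfy*

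$$
\big\|[XB^{b+3}YD_w^az]-[XB^bYD_w^az]\big\|_1\le\delta,\qquad b=\lfloor\lambda a+s\rfloor-1. \tag{8}
$$

*Proof.* Take $w$ from Theorem 11 with

$$
\Theta=\{K^{-1}\log_2(\beta/\beta'):\ \beta,\beta'\in\mathcal R(B),\ \beta>\beta'\}.
$$

Expand $y=XB^bYD_w^az$ as $\sum_\iota y_\iota$, where $\iota=(i,j,k,l)$ and

$$
y_\iota=(B^b)_{lk}\,(D_w^a)_{ji}\;Y_{kj}z_i\,Xe_l\ \ge0 .
$$

Discard the zero terms. By stability, they are the same for all $a,b\ge1$. If none remain, Eq. (8) is trivial. Otherwise Lemma 9 gives

$$
\log_2\|y_\iota\|_1=a\big(\log_2\rho_\iota+\lambda\log_2\beta_\iota\big)+c_\iota+O(\log A),
$$

with $\rho_\iota\in\mathcal R(D_w)$ and $\beta_\iota\in\mathcal R(B)$. The number $c_\iota$ does not depend on $a$, and the implied constant does not depend on $X,Y,z,s$.

If $\beta_\iota\ne\beta_{\iota'}$, then the two slopes in $a$ differ, by the choice of $w$. After excluding $O(\log A)$ values of $a$, any two such terms therefore differ in norm by a factor of at least $A$.

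For a remaining $a$, let $\beta$ be the value of $\beta_\iota$ for the largest term. Terms with $\beta_\iota\ne\beta$ make up a fraction $O(1/A)$ of $\|y\|_1$. By Lemma 9, replacing $b$ by $b+3$ multiplies $y_\iota$ by $\beta_\iota^3(1+o(1))$. The new vector $y'$ thus satisfies $\|\beta^{-3}y'-y\|_1=o(1)\|y\|_1$ as $A\to\infty$, uniformly in $X,Y,z,s$. Any sufficiently large $A$ proves the lemma. ∎

### 2. One trajectory for all models

Let $\mathcal K_k$ be the set of classical models with at most $k$ states in which every nonzero entry of $z^{\rm in}$ and of the matrices is at least $1/k$. These sets are compact and increasing, and their union contains every finite model.

Call two models *$\eta$-close* if they have the same size and zero patterns, and corresponding entries differ by a factor of at most $e^\eta$. Products containing $t$ of their matrices, and any common nonnegative factors, then differ entrywise by a factor of at most $e^{t\eta}$. Vectors that differ entrywise by a factor of at most $e^\epsilon$ have normalizations within $e^{2\epsilon}-1$ in $\ell_1$.

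**Lemma 13.** *For each $k$, there is a random pair of records $(v_+,v_-)$, taking finitely many values, with $F(v_+)\ge2^k$ and $F(v_-)\le2^{-k}$, such that*

$$
\mathbb E\,\big\|[XD_{v_+}z]-[XD_{v_-}z]\big\|_1\le1/k
$$

*for every model in $\mathcal K_k$ and all nonnegative $X$ and $z$.*

*Proof.* Apply Lemma 12 to each model in $\mathcal K_k$, with $K=kL_k$ and $\delta=1/(4k)$. For a given model, the powers in Eq. (8) are bounded. The same $w$ and $A$ therefore work for all sufficiently close models, with $2\delta$ on the right of Eq. (8). By compactness, finitely many triples $(w_j,\lambda_j,A_j)$, $1\le j\le m$, suffice for all of $\mathcal K_k$.

Draw independent uniform integers $a_j\in[A_j,2A_j)$, and put

$$
b=\Big\lfloor\sum_j\lambda_ja_j\Big\rfloor-1,\qquad v_+=w_1^{a_1}\cdots w_m^{a_m}\mathtt E^{Kb},\qquad v_-=v_+\mathtt E^{3K}.
$$

Then $\log_2F(v_+)\in[K,2K)$ and $\log_2F(v_-)\in[-2K,-K)$.

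Given a model, choose an index $j$ that works for it, and condition on all $a_i$ with $i\ne j$. Let $s_0=\sum_{i\ne j}\lambda_ia_i$. Absorb the records before $w_j^{a_j}$ into $z$. Absorb the later records $w_i^{a_i}$ and the matrix $B^{\lfloor s_0\rfloor}$ into $Y$. Eq. (8), with $s$ the fractional part of $s_0$, bounds the distance by $2\delta$ except with probability $\delta$. The distance never exceeds $2$, so its mean is at most $4\delta$. ∎

**Theorem 14.** *There are a reachable trajectory and signs $s_t\in\{\pm1\}$ such that*

$$
\frac1T\sum_{t\le T}|\mu(h_t)-s_t|\to0, \tag{9}
$$

*and, for every finite classical model $\mathsf C$ and every continuous function $\chi$ of its memory state,*

$$
\frac1T\sum_{t\le T}s_t\,\chi\big(z_{\mathsf C}(h_t)\big)\to0. \tag{10}
$$

*Proof.* Choose increasing integers $\tau_k\ge k(1+\max|v_\pm|)$, where the maximum is over the records of Lemma 13 at level $k$. Let $k(n)$ be nondecreasing and tend to infinity so slowly that $\tau_{k(n)}=O(n^{1/4})$.

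We build a random trajectory from independent rounds. In round $n$, draw a pair $(v_+,v_-)$ at level $k(n)$ and an independent fair sign $\epsilon_n$. The round consists of Maintain, followed by Wait steps with observations $v_{\epsilon_n}\mathtt U^{\tau_{k(n)}}$. Call its last $\tau_{k(n)}$ steps *holding times*, and set $s_t=\epsilon_n$ throughout the round.

Every such trajectory is reachable. Round $n$ has length $O(n^{1/4})$ and ends at a time $T_n$ with $n\le T_n=O(n^{5/4})$. It therefore suffices to prove both limits along $T=T_n$. Holding times have density one, and Eq. (3) gives $|\mu(h_t)-s_t|\le2^{1-k(n)}$ at the holding times of round $n$. This proves Eq. (9).

For Eq. (10), extend $\chi$ to the zero vector by its value at the reference distribution. Then $\chi(z_{\mathsf C}(h))=\chi([D_hz^{\rm in}])$. The extension is continuous on a compact set, so it is a uniform limit of polynomials with rational coefficients. It suffices to fix one such polynomial $\chi$, a size $N$ and a level $k$, and to prove that Eq. (10) holds almost surely for all $N$-state models in $\mathcal K_k$ simultaneously. There are only countably many such choices.

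For one of these models, let $Z_n$ be the sum of $s_t\chi([D_{h_t}z^{\rm in}])$ over the holding times of round $n$. Then $Z_n=O(n^{1/4})$. Once $k(n)\ge k$, apply Lemma 13 with $z$ the vector after that round's Maintain and $X$ a power of $D_{\mathtt U}$. Since $\chi$ is Lipschitz,

$$
\big|\mathbb E[Z_n\mid\text{earlier rounds}]\big|=O\big(\tau_{k(n)}/k(n)\big).
$$

These conditional means sum to $o(T_n)$, uniformly over the models.

Azuma's inequality [18] bounds the probability that a sum of $n$ martingale differences, each at most $M$ in absolute value, exceeds $x$ in absolute value by $2\exp(-x^2/2nM^2)$. The centered sum of $Z_1,\dots,Z_n$ therefore exceeds $n^{7/8}$ in absolute value with probability at most $2\exp(-cn^{1/4})$, where $c>0$ is uniform over the models.

For each $n$, choose polynomially many of the models so that every other one is $n^{-2}$-close to a chosen one. By a union bound and the Borel–Cantelli lemma, almost surely $\sum_{j\le n}Z_j=o(T_n)$, uniformly over the chosen models. Up to time $T_n$, the normalized vectors of $n^{-2}$-close models differ by $O(n^{-3/4})$. The estimate thus extends to all the models. Non-holding times contribute $o(T_n)$, which proves Eq. (10). ∎

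### 3. Proof of Results 2 and 3

Use the trajectory of Theorem 14, which does not depend on $\gamma$. Fix $\gamma$ and a finite classical model, and write $z_t=z_{\mathsf C}(h_t)$. The return of a fixed continuation policy is a linear function of the memory state, bounded uniformly over policies. Taking suprema shows that $Q_{\mathsf C}(h_t,a)=\mathsf Q_a(z_t)$ for continuous functions $\mathsf Q_a$.

**Values.** Eq. (10), applied to $\chi=1$ and to $\chi=\max_a\mathsf Q_a$, shows that $s_t$ and $s_tV_{\mathsf C}(h_t)$ both average to zero. By Lemma 7 and Eq. (9), $s_tV_\star(h_t)$ has the same average as $(1+s_t)/2$, namely $1/2$. Since

$$
e_Q\ \ge\ e_V\ \ge\ s_t\big(V_\star(h_t)-V_{\mathsf C}(h_t)\big),
$$

we obtain $\bar e_Q\ge\bar e_V\ge1/2$.

**Decisions.** Suppose alternative (a) of Definition 1 fails for $\Delta=1/2$. Then there is $\delta>0$ such that, for all large $t$, $g_\star(h_t)\ge1/2$ implies $g_{\mathsf C}(h_t)\ge\delta$. By Lemma 7 and Eq. (9), a set of times of density one has both $s_t\mu(h_t)\ge1/2$ and $g_{\mathsf C}(h_t)\ge\delta$. Let $\chi$ be the continuous function

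$$
\delta^{-1}\Big(\mathsf Q_{\rm Probe}-\max_{a\ne\rm Probe}\mathsf Q_a\Big),
$$

truncated to $[-1,1]$. At these times, $\chi(z_t)=1$ if the model selects Probe, and $\chi(z_t)=-1$ otherwise.

By Eq. (10), the times in this set with $\chi(z_t)=-s_t$ have density $1/2$. At each of them, Lemma 7 shows that the selected action is suboptimal and loses at least $|\mu(h_t)|$. Eq. (9) then gives $\bar\ell\ge1/2$, which is alternative (b).

The noisy model of Appendix B is exact, so Result 2 follows. Result 3 follows from Results 1 and 2 and Lemma 5. ∎

**Sharpness.** Take the one-state model in which Wait pays $-2$, Maintain pays $0$, and Probe has mean reward $(1-\gamma)/2$. Its value is always $1/2$, while $0\le V_\star\le1$. Its value error is therefore at most $1/2$ at every reachable history.

## References

[1] J. Lumbreras, H. Ma, J. Thompson, and M. Gu, *An irreducible quantum advantage in aligning world models with reality*, arXiv:2608.19779 (2026).

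[2] D. Ha and J. Schmidhuber, *World models*, arXiv:1803.10122 (2018).

[3] M. Fanizza, J. Lumbreras, and A. Winter, *Quantum theory in finite dimension cannot explain every general process with finite memory*, arXiv:2209.11225 (2022).

[4] Y.-X. Zhang and J.-L. Chen, *Boundary geometry turns entanglement into steering*, arXiv:2605.21245 (2026).

[5] V. Giovannetti and R. Fazio, *Information-capacity description of spin-chain correlations*, Phys. Rev. A **71**, 032314 (2005).

[6] A. Monràs and A. Winter, *Quantum learning of classical stochastic processes: The completely positive realization problem*, J. Math. Phys. **57**, 015219 (2016).

[7] S. G. Naik, M. Zartab, N. Gisin, and M. Banik, *No-go theorem for generic simulation of qubit channels with finite classical resources*, arXiv:2501.15807 (2025).

[8] M. Fukuda, I. Nechita, and M. M. Wolf, *Quantum channels with polytopic images and image additivity*, arXiv:1408.2340 (2014).

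[9] A. Heller, *On stochastic processes derived from Markov chains*, Ann. Math. Statist. **36**, 1286 (1965).

[10] Q.-C. Song and J. Bae, *One pure steered state implies Einstein–Podolsky–Rosen steering for two-qubit entangled states*, arXiv:2605.18243 (2026).

[11] B. Kraus, J. I. Cirac, S. Karnas, and M. Lewenstein, *Separability in $2\times N$ composite quantum systems*, Phys. Rev. A **61**, 062302 (2000).

[12] R. Freivalds, *Probabilistic two-way machines*, in Mathematical Foundations of Computer Science, LNCS **118**, 33 (1981).

[13] A. Yakaryılmaz and A. C. C. Say, *Probabilistic and quantum finite automata with postselection*, arXiv:1102.0666 (2011).

[14] J. Berstel and C. Reutenauer, *Noncommutative Rational Series with Applications* (Cambridge University Press, 2011).

[15] H. Jiang, J. Kulkarni, and S. Singla, *Online geometric discrepancy for stochastic arrivals with applications to envy minimization*, arXiv:1910.01073 (2019).

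[16] G. Pólya, *Über positive Darstellung von Polynomen*, Vierteljschr. Naturforsch. Ges. Zürich **73**, 141 (1928).

[17] E. Seneta, *Non-negative Matrices and Markov Chains* (Springer, 2006).

[18] K. Azuma, *Weighted sums of certain dependent random variables*, Tôhoku Math. J. **19**, 357 (1967).
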